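\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Asymptotic Normality of Cross-Fitted Conditional Rank-Rank Regression via Two Variance Calculations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional rank-rank regression (CRRR) measures how closely children follow their parents' rank among families with the same covariates. Wang, Feng and Wang (2026) show that three cross-fitted CRRR estimators are asymptotically normal and identify their influence functions. We give a short, self-contained proof of this theorem. Cross-fitting is recorded in one matrix, which has zero diagonal, bounded Frobenius norm and column sums tending to one. Two variance calculations then linearize every quadratic moment of the estimated ranks, and one use of the ordinary delta method gives the result. No preliminary consistency theory and no analysis of individual folds is needed. The proof uses only part of the original assumptions and also applies to discrete ordered outcomes. If the weighted refits admit the same kind of first-stage expansion, it justifies the exchangeable bootstrap as well.
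\end{abstract}

\noindent\textbf{Keywords:} Conditional rank-rank regression; Cross-fitting; Hoeffding projection; Influence function.

\section{Introduction}

How much of a parent's economic position passes to the child is a basic question in the study of inequality. It is often answered by regressing the child's rank on the parent's rank \citep{dahl,chetty}. For continuous outcomes the slope is Spearman's correlation, whose limit theory goes back to \citet{hoeffding}. \citet{cw} extend that theory to ties and additional regressors, and point out that the slope then need not be a correlation.

Conditional rank-rank regression (CRRR), proposed by \citet{crrr}, keeps the correlation interpretation by ranking each outcome within its conditional distribution given the covariates; see also the covariate-adjusted Spearman coefficient of \citet{liu}. The conditional distributions must be estimated, and their estimation error affects the slope at first order. \citet{crrr} account for it through Hadamard differentiability and a functional central limit theorem for distribution regression. \citet{eg} remove it by adding a correction to the moment equation, which gives a different estimator.

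\citet{wfw}, henceforth WFW, study the plug-in estimators obtained by cross-fitting a deep conditional transformation model (DCTM). Their main result, Theorem~2 of that paper, gives the normal limits of three such estimators under an assumed linear expansion of the fitted distribution functions. Theirs is the only proof of it that we know. It first establishes uniform consistency of the fits by an M-estimation argument, and then consistency of the slopes. Next it expands three sample moments fold by fold with a conditional law of large numbers. Finally it linearizes each slope and treats centering at the sample means separately.

This paper gives a shorter route. Let $M_{ij}$ be the weight of observation $j$ in the fit used to rank observation $i$. The matrix $M$ has order $n^2$ nonzero entries, but the sum of their squares is bounded. Both the sum of the squared rank errors and the interaction between training and evaluation points are controlled by this one number. They are therefore $O_p(1)$, on a scale where anything of order $o_p(\sqrt n)$ may be discarded. What remains is a sum of independent variables.

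The tools are classical. The projection in Lemma~\ref{lem:var}(b) is due to \citet{hoeffding}. It is used for two-step estimators by \citet[Section~8]{nm}, and U-statistic arguments also underlie the theory for marginal ranks in \citet{cw}. \citet{velez} inserts a linear expansion of the first stage into cross-fitted orthogonal moments to study growing numbers of folds. The usual treatment of cross-fitting \citep{dml,nr} conditions on each training sample, bounds an empirical process term, analyzes a population drift term and recombines the folds. Our proof works with the $n$ pairs of estimated ranks all at once, and never uses independence between a fitted function and its held-out fold.

The paper makes three contributions.
\begin{enumerate}
\item Proof. We obtain Theorems~1 and~2 of WFW, with the same influence functions, from a subset of their assumptions. The only limit theorems used are the i.i.d.\ central limit theorem and the finite-dimensional delta method.
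\item Discrete outcomes. Under the same first-stage condition, the proof gives a normal limit for each fixed tie parameter. WFW leave this case open.
\item Bootstrap. The same two calculations give the conclusion of their Theorem~3. For this supplementary result we state as a hypothesis an expansion of the weighted fits that their argument uses implicitly.
\end{enumerate}

Section~2 fixes notation, and Section~3 describes the estimators and the matrix $M$. Section~4 states the results, and Section~5 concludes. All proofs are in the Appendix.

\section{Basic Concepts}

We use the following notation.
\begin{itemize}
\item $Y$ and $W$ are the outcomes of the child and the parent, $X$ is the covariate vector, and $Z=(Y,W,X)$. The observations $Z_1,\dots,Z_n$ and $\widetilde Z=(\widetilde Y,\widetilde W,\widetilde X)$ are independent copies of $Z$.
\item $U=F_{Y|X}(Y\mid X)$ and $V=F_{W|X}(W\mid X)$ are the conditional ranks. Those of $\widetilde Z$ are $\widetilde U$ and $\widetilde V$.
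\item $|\cdot|$ is the Euclidean norm, and $\|M\|^2=\sum_{i,j}M_{ij}^2$ for a matrix $M$.
\item A measurable function $h(z;z')$ is a \emph{centered kernel} if $\E h(z;Z)=0$ for every $z$ and $\E|h(\widetilde Z;Z)|^2<\infty$. We write $\bar h(z')=\E h(\widetilde Z;z')$. By Fubini's theorem and Jensen's inequality, $\bar h(Z)$ has mean zero and finite variance.
\end{itemize}
When the conditional distributions are continuous, $U$ and $V$ are uniform on $[0,1]$. The CRRR slope then has three forms:
\[
\rho_C=\frac{\Cov(U,V)}{\Var(V)}=\operatorname{Cor}(U,V)=12\,\E\big[(U-\tfrac12)(V-\tfrac12)\big].
\]

\section{Methodology}

\subsection{Cross-Fitting}

As in WFW, the indices are split, independently of the data, into a fixed number $K\ge2$ of folds $\mathcal I_1,\dots,\mathcal I_K$ with prescribed sizes $n_k$, where $n_k/n\to1/K$. After relabeling the observations we may regard the folds as nonrandom. For $R\in\{Y,W\}$, let $\widehat F^{(-k)}_{R|X}$ be fitted on the $n_{ck}=n-n_k$ observations outside $\mathcal I_k$. WFW use a DCTM for this fit, and we allow any method. Set
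\[
\widehat U_i=\widehat F^{(-k)}_{Y|X}(Y_i\mid X_i),\qquad
\widehat V_i=\widehat F^{(-k)}_{W|X}(W_i\mid X_i),\qquad i\in\mathcal I_k.
\]
Write $\xi(Z)=(U-\frac12,V-\frac12)$, $\xi_i=\xi(Z_i)$ and $\widehat\xi_i=(\widehat U_i-\frac12,\widehat V_i-\frac12)$. Let $m=(m_1,\dots,m_5)$ be the sample mean of $(a,b,ab,a^2,b^2)$ over the points $(a,b)=\widehat\xi_i$. The covariance, OLS and correlation estimators are
\begin{equation}\label{eq:est}
\breve\rho_C=12m_3,\qquad
\widehat\rho_C=\frac{m_3-m_1m_2}{m_5-m_2^2},\qquad
\widetilde\rho_C=\frac{m_3-m_1m_2}{\sqrt{(m_4-m_1^2)(m_5-m_2^2)}}.
\end{equation}

\subsection{The Cross-Fitting Matrix}

For $i\in\mathcal I_k$, put $M_{ij}=1/n_{ck}$ if $j\notin\mathcal I_k$, and $M_{ij}=0$ otherwise. Then $\|M\|^2=\sum_k n_k/n_{ck}$, and the $j$th column sum is $c_j=\sum_{k:\,j\notin\mathcal I_k}n_k/n_{ck}$. Each ratio $n_k/n_{ck}$ tends to $1/(K-1)$, so
\begin{equation}\label{eq:M}
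M_{ii}=0,\qquad \|M\|=O(1),\qquad \max_j|c_j-1|\to0.
\end{equation}

\section{Asymptotic Theory}

\begin{assumption}[Continuous case]\label{ass:cont}
For almost every $x$, the functions $F_{Y|X}(\cdot\mid x)$ and $F_{W|X}(\cdot\mid x)$ are continuous.
\end{assumption}

\begin{assumption}[First-stage expansion]\label{ass:lin}
For each $R\in\{Y,W\}$ there is a measurable function $\varphi_R$, with $\E\varphi_R(r,x;Z)=0$ for all $(r,x)$ and $\E\varphi_R(\widetilde R,\widetilde X;Z)^2<\infty$, such that for each $k$,
\[
\sup_{r,x}\Big|\widehat F^{(-k)}_{R|X}(r\mid x)-F_{R|X}(r\mid x)-\frac1{n_{ck}}\sum_{j\notin\mathcal I_k}\varphi_R(r,x;Z_j)\Big|=o_p(n^{-1/2}).
\]
\end{assumption}

\begin{remark}
These conditions are contained in Assumptions~1 and~3(ii) of WFW. We do not need their conditions on compactness, densities, model specification or uniform convergence of the risk. A second moment replaces their envelope with $2+\delta$ moments. For a simple example, take $X$ constant and fit empirical distribution functions. Then Assumption~\ref{ass:lin} holds with zero remainder.

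Dropping the model class also avoids a boundary problem. The Gaussian--Bernstein functions of WFW take the value $\Phi(\beta_J(x))<1$ at the upper endpoint of the outcome range, so their class needs a change in the tails before it can contain the true distribution function. Our results do not depend on how that change is made.
\end{remark}

For $z=(y,w,x)$, define the centered kernel $\varphi(z;z')=(\varphi_Y(y,x;z'),\varphi_W(w,x;z'))$. Evaluated at the observations, Assumption~\ref{ass:lin} reads
\begin{equation}\label{eq:rank}
\widehat\xi_i=\xi_i+e_i+r_i,\qquad e_i=\sum_{j\ne i}M_{ij}\varphi(Z_i;Z_j),\qquad \max_i|r_i|=o_p(n^{-1/2}).
\end{equation}
The main theorem uses the folds and the fits only through \eqref{eq:M} and \eqref{eq:rank}.

\begin{lemma}[Two variance calculations]\label{lem:var}
Let $M$ be any nonrandom $n\times n$ matrix with zero diagonal and column sums $c_j$. Let $h$ be a real centered kernel, and put $h_{ij}=h(Z_i;Z_j)$ and $\tau^2=\E h_{12}^2$. Then
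\[
\textup{(a)}\quad \E\sum_i\Big(\sum_{j\ne i}M_{ij}h_{ij}\Big)^2=\tau^2\|M\|^2,
\qquad
\textup{(b)}\quad \E\Big(\sum_{i\ne j}M_{ij}h_{ij}-\sum_jc_j\bar h(Z_j)\Big)^2\le2\tau^2\|M\|^2.
\]
\end{lemma}

\begin{lemma}[Moments of estimated ranks]\label{lem:mom}
Suppose that \eqref{eq:M} and \eqref{eq:rank} hold for a bounded function $\xi$ and a centered kernel $\varphi$, both with values in $\mathbb R^2$. For every polynomial $q(a,b)$ of degree at most two,
\[
\frac1n\sum_iq(\widehat\xi_i)-\E q(\xi(Z))=\frac1n\sum_i\psi_q(Z_i)+o_p(n^{-1/2}),
\]
where
\begin{equation}\label{eq:psi}
\psi_q(Z)=q(\xi(Z))-\E q(\xi(Z))+\E\big[\nabla q(\xi(\widetilde Z))\cdot\varphi(\widetilde Z;Z)\mid Z\big]
\end{equation}
has mean zero and finite variance.
\end{lemma}

For $q=ab$, $a^2$ and $b^2$, formula \eqref{eq:psi} gives, under Assumption~\ref{ass:cont}, the three functions defined by WFW:
\begin{align*}
\psi_A(Z)&=(U-\tfrac12)(V-\tfrac12)-\tfrac{\rho_C}{12}
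+\E\big[(\widetilde V-\tfrac12)\varphi_Y(\widetilde Y,\widetilde X;Z)+(\widetilde U-\tfrac12)\varphi_W(\widetilde W,\widetilde X;Z)\mid Z\big],\\
\psi_U(Z)&=(U-\tfrac12)^2-\tfrac1{12}+2\,\E\big[(\widetilde U-\tfrac12)\varphi_Y(\widetilde Y,\widetilde X;Z)\mid Z\big],\\
\psi_V(Z)&=(V-\tfrac12)^2-\tfrac1{12}+2\,\E\big[(\widetilde V-\tfrac12)\varphi_W(\widetilde W,\widetilde X;Z)\mid Z\big].
\end{align*}

\begin{theorem}[Consistency and asymptotic normality; WFW, Theorems 1 and 2]\label{thm:main}
Let Assumptions~\ref{ass:cont} and~\ref{ass:lin} hold, and put
\[
\psi_{\mathrm{cov}}=12\psi_A,\qquad
\psi_{\mathrm{ols}}=12\{\psi_A-\rho_C\psi_V\},\qquad
\psi_{\mathrm{corr}}=12\Big\{\psi_A-\frac{\rho_C}2(\psi_U+\psi_V)\Big\}.
\]
For each pair $(\ddot\rho_C,\psi)$ among $(\breve\rho_C,\psi_{\mathrm{cov}})$, $(\widehat\rho_C,\psi_{\mathrm{ols}})$ and $(\widetilde\rho_C,\psi_{\mathrm{corr}})$,
\begin{equation}\label{eq:main}
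\sqrt n(\ddot\rho_C-\rho_C)=\frac1{\sqrt n}\sum_i\psi(Z_i)+o_p(1)\ \Rightarrow\ \mathcal N(0,\sigma^2),\qquad \sigma^2=\Var(\psi(Z))<\infty.
\end{equation}
In particular, all three estimators are consistent.
\end{theorem}

\begin{remark}
In the proof of their Lemma~2, WFW replace order $n$ inner averages by their probability limits, in a sum scaled by $n^{-1/2}$. Termwise convergence alone does not justify this step, since the errors must also cancel. Lemma~\ref{lem:var}(b) proves the cancellation and makes the termwise limits unnecessary.
\end{remark}

The remaining results are by-products and play no part in the proof of Theorem~\ref{thm:main}. First, Lemma~\ref{lem:mom} does not involve continuity. Suppose that $Y$ and $W$ take values in finite sets of the form $\{0,1,\dots,L\}$. For $\omega\in[0,1]$, WFW define the rank
\[
U_\omega=\omega F_{Y|X}(Y\mid X)+(1-\omega)F_{Y|X}(Y-1\mid X),
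\]
and define $V_\omega$ and the estimated ranks in the same way. Put
\[
\varphi_R^\omega(r,x;z')=\omega\varphi_R(r,x;z')+(1-\omega)\varphi_R(r-1,x;z').
\]
Here the true and fitted distribution functions and $\varphi_R$ are all zero at $r=-1$.

\begin{corollary}[Discrete outcomes]\label{cor:disc}
Fix $\omega$, let Assumption~\ref{ass:lin} hold, and suppose that $v=\Var(V_\omega)>0$. Let $\rho_C(\omega)=\Cov(U_\omega,V_\omega)/v$. The OLS slope $\widehat\rho_C(\omega)$ of the estimated ranks satisfies
\[
\sqrt n\{\widehat\rho_C(\omega)-\rho_C(\omega)\}\Rightarrow\mathcal N\big(0,\Var(\psi_q(Z))\big),\qquad q(a,b)=\{ab-\rho_C(\omega)b^2\}/v,
\]
where $\psi_q$ is given by \eqref{eq:psi} with $\xi=(U_\omega-\E U_\omega,V_\omega-\E V_\omega)$ and $\varphi=(\varphi_Y^\omega,\varphi_W^\omega)$.
\end{corollary}

Second, consider the exchangeable bootstrap of WFW; for the bootstrap of debiased estimators, see \citet{lh}. It draws weights $\nu_1,\dots,\nu_n$ with average $\bar\nu$ and refits the distribution functions with weights $\pi_i=\nu_i/\bar\nu$. The replicate $\ddot\rho_C^*$ is \eqref{eq:est} evaluated at the $\pi$-weighted moments of the refitted centered ranks $\widehat\xi_i^*$.

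\begin{assumption}[Bootstrap]\label{ass:boot}
(i) For each $n$, the weights are nonnegative, exchangeable and independent of the data and folds. Moreover, $\sup_n\E\nu_1^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, $\bar\nu\to_p1$ and $n^{-1}\sum_i(\nu_i-\bar\nu)^2\to_p1$.

(ii) Under the joint law of data and weights, the weighted fits satisfy the expansion in Assumption~\ref{ass:lin} with $\pi_j\varphi_R(r,x;Z_j)$ in place of $\varphi_R(r,x;Z_j)$.
\end{assumption}

Part (i) is Assumption~4 of WFW. Part (ii) is not among their stated assumptions, although their proof relies on it when it repeats the linearization with weights. We do not derive it from the unweighted expansion.

\begin{theorem}[Bootstrap consistency]\label{thm:boot}
Under Assumptions~\ref{ass:cont}--\ref{ass:boot}, the conditional law of $\sqrt n(\ddot\rho_C^*-\ddot\rho_C)$ given the data converges weakly, in probability, to the limit $\mathcal N(0,\sigma^2)$ in \eqref{eq:main}. If $\sigma>0$, its interquartile range divided by that of $\mathcal N(0,1)$ is consistent for $\sigma$. In that case the interval centered at $\ddot\rho_C$, with half-width the conditional $(1-\alpha)$-quantile of $|\ddot\rho_C^*-\ddot\rho_C|$, has limiting coverage $1-\alpha$.
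\end{theorem}

\section{Conclusion}

Once the first stage is asymptotically linear, the normal limit of cross-fitted CRRR follows from the three matrix properties in \eqref{eq:M}. Continuity of the outcomes serves only to fix the means and variances of the true ranks, so ties cause no additional difficulty.

Like WFW, we take the first-stage expansion as given. Verifying it, or its weighted version, for a particular neural network is a separate problem. For learners that converge more slowly than $n^{-1/2}$, the corrected moments of \citet{eg} offer an alternative.

\section{Appendix}

The first three proofs make up the complete proof of the main theorem.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
(a) For distinct $i,j,l$, integrating out $Z_j$ gives $\E h_{ij}h_{il}=0$. Expand the squares.

(b) The expression inside the square is $\sum_{i\ne j}M_{ij}d_{ij}$, where $d_{ij}=h_{ij}-\bar h(Z_j)=h_{ij}-\E[h_{ij}\mid Z_j]$. We have $\E d_{ij}^2\le\tau^2$, and $d_{ij}$ integrates to zero in either of its two variables. If $\{i,j\}\ne\{k,l\}$, one of these variables does not appear in $d_{kl}$, so $\E d_{ij}d_{kl}=0$. Hence
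\[
\E\Big(\sum_{i\ne j}M_{ij}d_{ij}\Big)^2=\sum_{i<j}\E(M_{ij}d_{ij}+M_{ji}d_{ji})^2\le2\tau^2\|M\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Since $\xi$ is bounded, $h(z;z')=\nabla q(\xi(z))\cdot\varphi(z;z')$ is a centered kernel. Thus $\psi_q=q(\xi)-\E q(\xi)+\bar h$ has mean zero and finite variance. Since $q$ has degree at most two, \eqref{eq:rank} gives
\begin{equation}\label{eq:taylor}
q(\widehat\xi_i)-q(\xi_i)=\nabla q(\xi_i)\cdot e_i+O\big(|e_i|^2+|r_i|+|r_i|^2\big),
\end{equation}
with a nonrandom constant that does not depend on $i$ or $n$. Lemma~\ref{lem:var}(a), applied to each coordinate of $\varphi$, shows that $\sum_i|e_i|^2=O_p(1)$. The terms in $r_i$ sum to $o_p(\sqrt n)$. Therefore
\[
\sum_i\{q(\widehat\xi_i)-q(\xi_i)\}
=\sum_{i\ne j}M_{ij}h_{ij}+o_p(\sqrt n)
=\sum_jc_j\bar h(Z_j)+o_p(\sqrt n),
\]
where the second equality is Lemma~\ref{lem:var}(b). We may replace $c_j$ by $1$, because $\sum_j(c_j-1)\bar h(Z_j)$ has mean zero and variance $o(n)$ by \eqref{eq:M}. Divide by $n$.
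\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:mom} to $q=a,b,ab,a^2,b^2$. With $\mu=(0,0,\rho_C,1,1)/12$,
\[
\sqrt n(m-\mu)=\frac1{\sqrt n}\sum_i(\psi_a,\psi_b,\psi_A,\psi_U,\psi_V)(Z_i)+o_p(1).
\]
The three functions of $m$ in \eqref{eq:est} are smooth near $\mu$ and equal $\rho_C$ at $\mu$. Their gradients there are
\[
12\,(0,0,1,0,0),\qquad 12\,(0,0,1,0,-\rho_C),\qquad 12\,(0,0,1,-\rho_C/2,-\rho_C/2).
\]
The central limit theorem and the delta method give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Center the estimated ranks at $\E U_\omega$ and $\E V_\omega$, which leaves the OLS slope unchanged. Assumption~\ref{ass:lin}, used at $r$ and $r-1$, gives \eqref{eq:rank} for the stated $\xi$ and $\varphi$. The preceding proof now applies with $\mu=(0,0,\rho_C(\omega)v,\Var(U_\omega),v)$. At this point the OLS function has value $\rho_C(\omega)$ and gradient $(0,0,1,0,-\rho_C(\omega))/v$. The result follows because $q\mapsto\psi_q$ is linear.
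\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Stochastic orders refer to the joint law of data and weights. We work on the event $\bar\nu>0$, whose probability tends to one. Assumption~\ref{ass:boot}(i) gives $\sum_i\pi_i=n$ and $\sum_i\pi_i^2=O_p(n)$. The variables $\nu_i-\bar\nu$ are exchangeable and sum to zero, so they have mean zero and nonpositive covariances. Thus
\[
\E\Big(\sum_{i\in\mathcal I_k}(\nu_i-\bar\nu)\Big)^2\le n_k\E(\nu_1-\bar\nu)^2\le n_k\E\nu_1^2=O(n).
\]
Consequently $c_j^*:=\sum_i\pi_iM_{ij}=c_j+O_p(n^{-1/2})=1+o_p(1)$, uniformly in $j$.

By Assumption~\ref{ass:boot}(ii), $\widehat\xi_i^*=\xi_i+e_i^*+r_i^*$, where $e_i^*=\sum_{j\ne i}M_{ij}\pi_j\varphi(Z_i;Z_j)$ and $\max_i|r_i^*|=o_p(n^{-1/2})$. Since $\max_{i,j}M_{ij}=O(1/n)$, both matrices $(\sqrt{\pi_i}M_{ij}\pi_j)$ and $(\pi_iM_{ij}\pi_j)$ have Frobenius norm $O_p(1)$. Conditionally on the weights, apply Lemma~\ref{lem:var}(a) to the first and Lemma~\ref{lem:var}(b) to the second. With $h$ as in the proof of Lemma~\ref{lem:mom}, we obtain
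\[
\sum_i\pi_i|e_i^*|^2=O_p(1),\qquad
\sum_i\pi_i\nabla q(\xi_i)\cdot e_i^*=\sum_j\pi_jc_j^*\bar h(Z_j)+O_p(1).
\]
Replacing $c_j^*$ by $1$ changes the last sum by a term with conditional mean zero and conditional variance $o_p(n)$. Summing the starred version of \eqref{eq:taylor} with weights $\pi_i$ therefore yields
\[
\frac1n\sum_i\pi_iq(\widehat\xi_i^*)-\E q(\xi(Z))=\frac1n\sum_i\pi_i\psi_q(Z_i)+o_p(n^{-1/2}).
\]
The right side is $O_p(n^{-1/2})$, because $\sum_i\pi_i^2=O_p(n)$. Expand \eqref{eq:est} at $\mu$ as before and subtract \eqref{eq:main}:
\[
\sqrt n(\ddot\rho_C^*-\ddot\rho_C)=\frac1{\bar\nu\sqrt n}\sum_i(\nu_i-\bar\nu)\psi(Z_i)+o_p(1).
\]
By Markov's inequality, the remainder and $\bar\nu-1$ are also negligible conditionally on the data, in probability.

We now use the exchangeable bootstrap central limit theorem (\citealp{pw}; \citealp[Theorem~3.6.13]{vw}) for a single function. It states that, under Assumption~\ref{ass:boot}(i), if $\psi(Z)$ has finite variance $\sigma^2$, then the conditional law of $n^{-1/2}\sum_i(\nu_i-\bar\nu)\psi(Z_i)$ converges weakly in probability to $\mathcal N(0,\sigma^2)$. This proves the first claim. If $\sigma>0$, the conditional quantiles of $\sqrt n(\ddot\rho_C^*-\ddot\rho_C)$ and of its absolute value converge in probability to those of the corresponding limits. Together with \eqref{eq:main} and Slutsky's lemma, this proves the other two claims.
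\end{proof}

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.

\bibitem[Chernozhukov et~al.(2024)]{crrr}
Chernozhukov, V., Fern\'andez-Val, I., Meier, J., van Vuuren, A., and Vella, F. (2024). Conditional rank-rank regression. arXiv:2407.06387.

\bibitem[Chetty et~al.(2014)]{chetty}
Chetty, R., Hendren, N., Kline, P., and Saez, E. (2014). Where is the land of opportunity? The geography of intergenerational mobility in the United States. \emph{The Quarterly Journal of Economics}, 129, 1553--1623.

\bibitem[Chetverikov and Wilhelm(2023)]{cw}
Chetverikov, D. and Wilhelm, D. (2023). Inference for rank-rank regressions. arXiv:2310.15512.

\bibitem[Dahl and DeLeire(2008)]{dahl}
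Dahl, M. and DeLeire, T. (2008). The association between children's earnings and fathers' lifetime earnings: Estimates using administrative data. Discussion Paper 1342-08, Institute for Research on Poverty.

\bibitem[Escanciano and Gazzei(2026)]{eg}
Escanciano, J.~C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{The Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Lin and Han(2026)]{lh}
Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

\bibitem[Liu et~al.(2018)]{liu}
Liu, Q., Li, C., Wanga, V., and Shepherd, B.~E. (2018). Covariate-adjusted Spearman's rank correlation with probability-scale residuals. \emph{Biometrics}, 74, 595--605.

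\bibitem[Newey and McFadden(1994)]{nm}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, 4, 2111--2245.

\bibitem[Newey and Robins(2018)]{nr}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{pw}
Pr{\ae}stgaard, J. and Wellner, J.~A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{The Annals of Probability}, 21, 2053--2086.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Velez(2024)]{velez}
Velez, A. (2024). Debiased machine learning with many cross-fitting folds. arXiv:2411.01864, revised August 2026.

\bibitem[Wang et~al.(2026)]{wfw}
Wang, X., Feng, L., and Wang, Z. (2026). Conditional rank-rank regression via deep conditional transformation models. arXiv:2603.07230.

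\end{thebibliography}

\end{document}
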